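# Persistent Local Minima of the Kernel Bellman Residual in Continuous Markov Decision Problems, and the Noise That Removes Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the squared residual of Bellman's optimality equation over a reproducing kernel Hilbert space (RKHS), the non-convex cost behind KQ-Learning. We ask whether its bad local minima disappear as the regularizer $\lambda$ tends to zero, and find that the answer depends on transition noise. We construct a deterministic problem whose optimal action-value function lies in the Gaussian RKHS and is the only stationary point at $\lambda=0$. For every small $\lambda>0$, the cost nevertheless has local minima whose policies lose a fixed amount of reward, and their number diverges as $\lambda\to0$. These minima oscillate in a state variable that affects neither rewards nor transitions. In contrast, for transitions with bounded densities, we prove that the smoothed cost has a single stationary point for small $\lambda$ and satisfies a Polyak–Łojasiewicz inequality on the entire RKHS. With finitely many actions, this holds for every universal kernel without realizability. Finally, we show that the noise needed to remove the bad minima of our example has exact order $\log\log(1/\lambda)/\log(1/\lambda)$.

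## I. Introduction

Minimizing the Bellman residual turns a Markov Decision Process (MDP) into an optimization problem, and so avoids the divergence that fixed point iterations may suffer under function approximation [1]. For control, this problem is non-convex. Descent methods find its stationary points, and are useful to the extent that these points are good.

Koppel, Tolstaya, Stump and Ribeiro [2] pose the problem over an RKHS with a universal kernel [3] and a Hilbert-norm regularizer of weight $\lambda$. They propose lowering $\lambda$ to approach the optimal action-value function $Q^*$, while cautioning that a local minimum need not be optimal. This leaves a natural question. A universal kernel with a vanishing regularizer is a continuous analogue of a lookup table. *Do its local minima become good as $\lambda\to0$?*

Existing results suggest that they should. For policy evaluation, regularized kernel methods are consistent [4], [5], and over-parameterization can exclude suboptimal minima on finite sets of states [6]. For control, Lee and Yang [7] prove that the tabular residual has $Q^*$ as its only stationary point. With linear features, they obtain local convexity and error bounds for global minimizers. Kang, Yoganarasimhan and Jain [8] establish a Polyak–Łojasiewicz (PL) inequality for the soft residual of wide networks in a ball around initialization, on which [9] builds statistical guarantees. Such arguments use a non-degenerate parameterization. They do not settle our question, because an infinite-dimensional RKHS with a continuous kernel embeds compactly in $L^2$.

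Our main result is that the answer is negative for deterministic dynamics. We build a shortest-path problem with an irrelevant angle appended to its state (Section III). Its cost has bad local minima for every small $\lambda$, for both Gaussian and smooth Matérn kernels (Theorem 1). The failure differs from the known mismatch between Bellman error and value error [10]: here the first controls the second, and global minimizers converge to $Q^*$.

Noise reverses the answer. With bounded transition densities, all stationary points converge to $Q^*$, and the smoothed cost satisfies a global PL inequality, with no eigenvalue bound or restriction on initialization (Theorem 2). We also locate the change between the two regimes (Theorem 3). Deterministic systems are usually regarded as the favorable case for residual methods, since they require no double sampling [11]. For the optimization landscape, they can be the unfavorable one.

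The construction adapts two classical ideas: infinitesimal rigidity of bipartite frameworks [12], and Bloch-wave stability analysis of periodic patterns [13]. The positive result combines the fixed-policy linearization of [14] with a small-residual argument of the kind used in nonlinear least squares [15]. We prove the versions that we need.

## II. Markov Decision Processes

Let the state and action spaces $\mathcal S$ and $\mathcal A$ be compact subsets of Euclidean spaces. Let $P$ be the transition kernel, $r$ a bounded expected reward, and $\gamma\in(0,1)$ the discount factor. Fix probability measures $\mu$ on $\mathcal S\times\mathcal A$ and $\nu$ on $\mathcal A$, both with full support. For $\eta\in(0,\infty]$, define

$$V_Q(s)=\frac1\eta\log\int e^{\eta Q(s,a)}\nu(da),\qquad f(Q)=r+\gamma PV_Q-Q, \tag{1}$$

where $V_Q(s)=\max_aQ(s,a)$ if $\eta=\infty$. We denote by $Q^*$ the unique bounded solution of $f(Q)=0$.

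**Kernel Bellman Residual.** Let $\mathcal H$ be the RKHS of a continuous kernel $\kappa$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. The cost of [2] is

$$J_\lambda(Q)=L(Q)+\frac\lambda2\|Q\|_{\mathcal H}^2,\qquad L(Q)=\frac12\|f(Q)\|_\mu^2 . \tag{2}$$

That work analyzes finite $\eta$ and implements $\eta=\infty$, so we treat both.

**Stationary Points.** Call a policy $\pi$ *greedy* for $Q$ if $d\pi/d\nu=e^{\eta(Q-V_Q)}$ or, when $\eta=\infty$, if it is supported on maximizing actions. Write $P^\pi$ for its state-action transition operator, and set $T_\pi=I-\gamma P^\pi$. Define $\nabla^\pi J_\lambda(Q)\in\mathcal H$ by

$$\langle\nabla^\pi J_\lambda(Q),\Delta\rangle_{\mathcal H}=-\langle f(Q),T_\pi\Delta\rangle_\mu+\lambda\langle Q,\Delta\rangle_{\mathcal H}. \tag{3}$$

We call $Q$ *stationary* if this vector vanishes for some greedy $\pi$. For finite $\eta$, it is the gradient. For $\eta=\infty$, these vectors include the Clarke subgradients. In either case, local minimizers are stationary.

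## III. The Exit Problem

Let $m$ be a large integer, $h=2\pi/m$, and $e(t)=(\cos t,\sin t)$. Place $m$ exits at the points $e(t_i)$, where $t_i=ih$ and $i\in\mathbb Z_m$. Place four hubs at $c_j=\frac12e(j\pi/2)$, and write

$$e(t)-c_j=\rho_j(t)\,e(\phi_j(t)). \tag{4}$$

Then $\rho_j\in[\frac12,\frac32]$, and $\phi_j$ is a smooth diffeomorphism of the circle with $\phi_j'=(1-\langle c_j,e\rangle)/\rho_j^2>0$.

A state consists of a *site* and an angle $\theta$. The actions are $\mathbb Z_m$, with $\nu$ uniform. Sites evolve deterministically:

- From $\mathsf{start}_j$, $j=1,\dots,4$, every action leads to $\mathsf{hub}_j$ with reward $0$.
- From $\mathsf{hub}_j$, action $i$ leads to $\mathsf{exit}_i$ with reward
$$r_{ji}=-\rho_j(t_i)+\tfrac{h^2}{24}\rho_j(t_i)\phi_j'(t_i)^2. \tag{5}$$
- At $\mathsf{exit}_i$ the agent stays, earning $0$ for action $0$ and $-1/\gamma$ otherwise.

Up to the small correction in (5), the task is to choose the nearest exit. The angle evolves as $\theta\mapsto\theta+\xi$, with $\xi$ uniform on $[-\sigma,\sigma]$ and $\sigma\in[0,\pi]$. The problem is deterministic when $\sigma=0$, and $Q^*$ depends on neither $\theta$ nor $\sigma$.

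**Sampling Distribution.** Under $\mu$, the angle is uniform and independent of the site-action pair. Pairs at starts and hubs have relative weight $1$. Pairs at exits have relative weight $\omega=\min\{1,h^3/(1-\gamma)^2\}$. In particular, $\mu$ is uniform when $\gamma$ is close to $1$.

Let $d$ be the number of site-action pairs, and regard $Q$ as a function from the circle to $\mathbb R^d$. Let $S$ denote averaging over $\xi$. The largest coordinate error $\mathsf e(\theta)=|Q(\theta)-Q^*|_\infty$ satisfies $\mathsf e\le|f(Q)|_\infty+\gamma S\mathsf e$. Since $S$ is non-expansive on $L^2$,

$$\|Q-Q^*\|_\mu\le C\|f(Q)\|_\mu \tag{6}$$

for all bounded $Q$, with $C$ independent of $\sigma$. The same argument bounds $T_\pi$ and $T_\pi^{-1}$ on $L^2(\mu)$, uniformly in $\pi$ and $\sigma$.

**Kernel Parameterization.** We use the product of a fixed positive definite $d\times d$ matrix $K$ and an angular kernel $\sum_l\kappa_le^{\mathrm il(\theta-\tilde\theta)}$. In terms of Fourier coefficients, with $|x|_K^2=x^*K^{-1}x$,

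$$\lambda\|Q\|_{\mathcal H}^2=\sum_{l\in\mathbb Z}\tau_l|\hat Q_l|_K^2,\qquad\tau_l=\lambda/\kappa_l. \tag{7}$$

We consider two universal families. Each has a *resolution* $N$, which is asymptotically the frequency at which $\tau_l$ crosses $1$:

$$\begin{aligned}&\text{Gaussian:}&&\kappa_l=e^{-b}I_{|l|}(b),\ b>0,&&N=\frac{\log(1/\lambda)}{\log\log(1/\lambda)},\\&\text{Matérn:}&&\kappa_l=(1+l^2)^{-\alpha},\ \alpha\ge3,&&N=\lambda^{-1/(2\alpha)}.\end{aligned} \tag{8}$$

Here $I_l$ is the modified Bessel function. The first family contains the ordinary Gaussian kernel when sites and actions are encoded as distinct numbers and the angle as $(\cos\theta,\sin\theta)$. The pendulum experiments of [2] encode their angle in this way.

**Traps.** A *trap of order $n$* is a local minimizer $Q$ of $J_\lambda$ on $\mathcal H$, strict up to rotations of $\theta$, which has least period $2\pi/n$ and satisfies, for all $i$ and $j$,

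$$\mathbb E_\theta\big[(Q-Q^*)(\mathsf{exit}_i,\theta,0)^2\big]>\frac14,\qquad \mathbb E_\theta\Big[\max_a r_{ja}-r_{j,a_j(\theta)}\Big]>\frac13. \tag{9}$$

Here $a_j(\theta)=\arg\max_aQ(\mathsf{hub}_j,\theta,a)$. For comparison, always choosing the worst exit loses about $1$. By (6), the Bellman error of a trap is bounded below independently of $\lambda$.

To see why traps should arise, give exit $i$ the false discounted value $\langle e(t_i),e(n\theta)\rangle$. The agent then leaves each hub in direction $n\theta$, and the value of hub $j$ is nearly the pure harmonic $\langle c_j,e(n\theta)\rangle$. Shrinking the false values creates harmonics $2n,3n,\dots$ in the hub values. If $n$ is just below $N$, the kernel cannot reproduce them at the starts, and the cost rises.

## IV. Landscape Analysis

We begin with deterministic transitions.

**Theorem 1.** *For every $\gamma_0\in(0,1)$ there is an $m$ with the following property. Fix $\gamma\in[\gamma_0,1)$, and let $\eta$ be sufficiently large or infinite. Consider the exit problem with $\sigma=0$ and either any Gaussian kernel or a Matérn kernel of sufficiently large order.*

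*i. The function $Q^*$ belongs to $\mathcal H$ and is the only stationary point of $J_0$. Global minimizers of $J_\lambda$ converge to it in $\mathcal H$ as $\lambda\to0$.*

*ii. For every sufficiently small $\lambda>0$, the cost $J_\lambda$ has a trap of order $n$ for every integer $n\in[0.9N,\,0.95N]$.*

See Appendix B.

The MDP, the sampling distribution and the kernel are all fixed before $\lambda$ is chosen. Lowering $\lambda$ moves the traps to higher frequencies and makes their number diverge, even after rotations are identified. The restriction on $\eta$ is a choice of units, since replacing $(r,Q,\eta)$ by $(tr,tQ,\eta/t)$ multiplies $J_\lambda$ by $t^2$.

Next we return to the general setting of Section II and impose two conditions.

**Assumption 1.** *There is $C_P<\infty$ such that $P(\cdot\mid s,a)\otimes\nu\le C_P\,\mu$ for all $(s,a)$.*

**Assumption 2.** *Either (a) $\mathcal A$ is finite and $\kappa$ is universal, or (b) $r\in\mathcal H$ and $\|Pv\|_{\mathcal H}\le C\|v\|_\infty$ for all bounded measurable $v$.*

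Assumption 1 asks for bounded transition densities and coverage by $\mu$. Assumption 2(a) requires neither $Q^*\in\mathcal H$ nor continuity of the MDP. Assumption 2(b) admits continuous actions when rewards and transition densities are smooth.

**Theorem 2.** *Under Assumptions 1–2, for every $\eta\in(0,\infty]$,*

$$\lim_{\lambda\to0}\ \sup\{\|Q-Q^*\|_\mu:\ Q\text{ is stationary for }J_\lambda\}=0 .$$

*If $\eta<\infty$, there is $\lambda_0>0$ such that for $0<\lambda\le\lambda_0$ the cost has exactly one stationary point $Q_\lambda$, and every $Q\in\mathcal H$ satisfies*

$$\frac\lambda4\|Q-Q_\lambda\|_{\mathcal H}^2\le J_\lambda(Q)-J_\lambda(Q_\lambda)\le\frac1\lambda\|\nabla J_\lambda(Q)\|_{\mathcal H}^2. \tag{10}$$

See Appendix C.

Both inequalities are within a factor of two of those for a $\lambda$-strongly convex function. Any method that drives the gradient to zero therefore finds the global minimizer, and gradient flow does so exponentially fast from every initialization.

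Theorem 2 applies to the exit problem for every $\sigma>0$, so the limits $\sigma\to0$ and $\lambda\to0$ do not commute. Our last result identifies the scale that separates them.

**Theorem 3.** *Take $m,\gamma,\eta$ as in Theorem 1 and a Gaussian kernel. There are $c,C>0$ such that, for all sufficiently small $\lambda$ and all $\sigma\in(0,\pi]$:*

*i. If $\sigma N\le c$, then $J_\lambda$ has a trap.*

*ii. Every stationary point of $J_\lambda$ satisfies $\|Q-Q^*\|_\mu\le C/(\sigma N)$.*

See Appendix D.

By (9), part ii excludes traps once $\sigma N$ exceeds a constant. The critical noise level thus has order $1/N$. Equivalently, for small $\sigma$, the regularizer below which no traps remain is $\exp(-\Theta(\sigma^{-1}\log\sigma^{-1}))$.

## V. Practical Considerations

**Relation to KQ-Learning.** The experiments of [2] use deterministic dynamics and averaging rate $\beta=1$. In that setting, with samples from $\mu$, the uncompressed KQ-Learning step is an unbiased stochastic gradient step for (2) with $\eta=\infty$. Theorem 1 shows that reaching even a local minimum does not certify a good policy, however small $\lambda$ is. With random transitions, the scalar average in [2] pools different state-action pairs and does not estimate the conditional residual; see [16] for the difficulty of compositional methods on continuous states. Theorem 2 should then be paired with an unbiased gradient estimate, such as one from two successor samples. Our proofs do not use the convergence theorems of [2].

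**Norm Constraints.** Traps also occur when the regularizer is replaced by a constraint. A trap $Q$ of $J_\lambda$ locally minimizes $J_{\lambda'}$ on the ball of radius $\|Q\|_{\mathcal H}$ for every $\lambda'\in[0,\lambda]$, because $J_{\lambda'}=J_\lambda-\frac{\lambda-\lambda'}2\|\cdot\|_{\mathcal H}^2$.

## VI. Conclusion

We asked whether a vanishing regularizer gives the kernel Bellman residual the benign landscape of the tabular one. For deterministic dynamics it need not, even with realizability and uniform sampling. Under Assumptions 1–2 it does, and in our Gaussian example the change occurs when the noise reaches the finest scale that the kernel resolves. The example has continuous states and finitely many actions. We have not constructed traps for a connected action space, nor estimated how often a given initialization reaches one.

## VII. Appendices

### Appendix A: Proof of Auxiliary Results

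We first find a bad minimum among functions with coordinates in $\mathcal T=\mathrm{span}\{1,\cos\theta,\sin\theta\}$, and then transfer it to $\mathcal H$. For $g\in\mathcal T$, write $|g|^2=\int_0^{2\pi}g^2$. Let $E$ be the space of $\mathbb R^d$-valued functions with norm $\|g\|_E^2=\sum_j\max(1,j^6)|\hat g_j|_K^2$. The inclusions $\mathcal H\subset E\subset C^2$ are continuous.

Call $Q\in E$ *regular* if two conditions hold. At each exit, action $0$ is the unique maximizer for all $\theta$. At each hub, the maximizer is unique except at finitely many angles, where exactly two actions tie with different slopes. Starts need no condition, since no transition enters them.

Let $V(Q)(\theta)\in\mathbb R^d$ list the values $V_Q$ at the successor sites, so that $f(Q)=r+\gamma SV(Q)-Q$. Near a regular point, $L$ is $C^2$ on $E$, with Hessian quadratic form

$$D^2L(Q)[\Delta]=\|\gamma S\dot V\Delta-\Delta\|_\mu^2+\gamma\langle Sf(Q),\ddot V[\Delta]\rangle_\mu. \tag{11}$$

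Here $\dot V\Delta$ is the mean of $\Delta$ under the greedy policy. For finite $\eta$, $\ddot V[\Delta]$ is $\eta$ times its variance. For $\eta=\infty$, it is the measure with an atom of mass

$$|\Delta_a(\zeta)-\Delta_{\tilde a}(\zeta)|^2\big/|Q_a'(\zeta)-Q_{\tilde a}'(\zeta)|$$

at each tie $\zeta$ between actions $a,\tilde a$. To obtain this case, differentiate the integrals over the arcs between ties. By the implicit function theorem, a tie moves with velocity $-(\Delta_a-\Delta_{\tilde a})/(Q_a'-Q_{\tilde a}')$.

In Lemmas 1–3, constants are independent of $m$, and $o(1)$ refers to $m\to\infty$. Set

$$\theta_{ji}=\phi_j(t_i),\quad y_i^0=\langle e(t_i),e(\cdot)\rangle,\quad U_j^0=\langle c_j,e(\cdot)\rangle,\quad G_{ji}^0=r_{ji}+y_i^0-U_j^0 .$$

**Lemma 1.** *Let $m$ be large. If $y_i,U_j\in\mathcal T$ satisfy $\sum_iy_i=0$ and $\sum_i\int y_i\,(y_i^0)'=0$, then*

$$\mathcal E(y,U):=h\sum_{j,i}(y_i-U_j)(\theta_{ji})^2\ge c\Big(h\sum_i|y_i|^2+\sum_j|U_j|^2\Big). \tag{12}$$

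*Proof.* Call $(y,U)$ *trivial* if $y_i=g+\beta(y_i^0)'$ and $U_j=g+\beta(U_j^0)'$ for some $g\in\mathcal T$ and $\beta\in\mathbb R$. The derivative of $\langle e(t)-c_j,e(\cdot)\rangle$ vanishes at $\phi_j(t)$. Hence subtracting a trivial pair leaves $\mathcal E$ unchanged. Let $\mathcal N\subset\mathcal T^4$ be the space of $U$-components of trivial pairs.

Define $M_t:\mathcal T\to\mathbb R^4$ by $M_tg=(g(\phi_j(t)))_j$. Two of these angles agree only when $e(t)$ lies on the line through the corresponding hubs. No two such lines meet on the unit circle, so at least three angles are distinct. A nonzero element of $\mathcal T$ has at most two zeros. Thus $M_t$ is injective, and by compactness it is bounded below uniformly in $t$.

Put $D_t(U)=\mathrm{dist}\big((U_j(\phi_j(t)))_j,\ \mathrm{range}\,M_t\big)^2$. This quadratic form is continuous in $t$ and vanishes on $\mathcal N$. Conversely, suppose $D_t(U)=0$ for all $t$, and write $U_j=\mathsf a_j+\langle\mathsf b_j,e(\cdot)\rangle$. The line through $c_j$ and $c_l$ meets the circle twice. At these points, $e(\phi_j)=e(\phi_l)$ takes the two opposite directions of the line. So $U_j$ and $U_l$ agree in both directions, which gives

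$$\mathsf a_j=\mathsf a_l,\qquad\langle\mathsf b_j-\mathsf b_l,c_j-c_l\rangle=0 .$$

After subtracting an element of $\mathcal N$, all $\mathsf a_j$ vanish and $\mathsf b_1=\mathsf b_2=0$. Each remaining $\mathsf b_j$ is orthogonal to both $c_j-c_1$ and $c_j-c_2$, and so vanishes too.

Therefore $\int D_t\,dt$ has kernel exactly $\mathcal N$. Convergence of Riemann sums gives

$$\mathcal E(y,U)\ge h\sum_iD_{t_i}(U)\ge c\,\mathrm{dist}(U,\mathcal N)^2 .$$

Choose the trivial pair $(\tilde y,\tilde U)$ with $\tilde U$ nearest to $U$. The lower bound on $M_t$ yields $h\sum_i|y_i-\tilde y_i|^2\le C\mathcal E$. The hypotheses say that $y\perp\tilde y$, so both $h\sum|y_i|^2$ and $h\sum|\tilde y_i|^2$ are at most $C\mathcal E$. The latter equals $2\pi(|g|^2+\pi\beta^2)$, which controls $\tilde U$ and hence $U$. ∎

**Lemma 2.** *Fix a hub and omit its index. For $G\in\mathcal T^m$, let $\Phi(G)=\frac12\int(\max_iG_i)^2$. If $m$ is large and $\max_i|G_i-G_i^0|\le h^{9/4}$, then each $G_i$ is maximal on one arc, of length $h\phi'(t_i)(1+o(1))$. Ties involve only two consecutive indices, with different slopes. Moreover, for all $g\in\mathcal T^m$,*

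$$|D\Phi(G^0)g|\le Ch^4\sum_i|g_i|,\qquad D^2\Phi(G)[g]\ge c\,h\sum_ig_i(\theta_i)^2-o(1)\,h\sum_i|g_i|^2. \tag{13}$$

*Proof.* Put $\rho_i=\rho(t_i)$, $d_i=h\phi'(t_i)$ and $\delta=h+h^{-2}\max_i|G_i-G_i^0|=o(1)$. By (4) and (5),

$$G_i^0(\theta)=\rho_i\big(d_i^2/24-1+\cos(\theta-\theta_i)\big).$$

Consider the window $\theta=\theta_i+xd_i$, $|x|\le1$. There $G_i\ge-Ch^2$, whereas an index at cyclic distance $l$ from $i$ has value at most $(C-cl^2)h^2$. Thus only boundedly many neighbors can be maximal. For these, Taylor's theorem gives

$$\frac{G_{i+l}(\theta_i+xd_i)}{\rho_id_i^2}=\frac1{24}-\frac{(x-l)^2}2+O(\delta)\quad\text{in }C^1([-1,1]). \tag{14}$$

The upper envelope of these parabolas switches transversally at $x=\pm\frac12$. So $G_i$ is maximal on an arc $\mathcal I_i=[\zeta_{i-1},\zeta_i]$ with endpoints at $x=\pm\frac12+O(\delta)$, and these arcs tile the circle.

At $G^0$ we have $\delta=h$, and therefore

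$$D\Phi(G^0)g=\sum_i\int_{\mathcal I_i}G_i^0g_i=\sum_i\rho_id_i^3\Big[g_i(\theta_i)\int_{-1/2}^{1/2}\Big(\frac1{24}-\frac{x^2}2\Big)dx+O(h)|g_i|\Big].$$

The integral in brackets is zero, which is the purpose of the correction in (5). This proves the first bound. Differentiating again at a general $G$,

$$D^2\Phi(G)[g]=\sum_i\int_{\mathcal I_i}g_i^2+\sum_i\frac{G_i(\zeta_i)}{(G_{i+1}'-G_i')(\zeta_i)}\,(g_{i+1}-g_i)(\zeta_i)^2 .$$

By (14), the fraction equals $-d_i(\frac1{12}+o(1))$. Use $(a-b)^2\le2a^2+2b^2$, $d_{i+1}/d_i=1+O(h)$, and $g_i=g_i(\theta_i)+O(h)|g_i|$ on $\mathcal I_i$. The result is the lower bound $\frac23\sum_id_ig_i(\theta_i)^2-o(1)h\sum_i|g_i|^2$. ∎

**Lemma 3.** *Given $\gamma_0$, let $m$ be large, $\gamma\in[\gamma_0,1)$ and $\sigma=0$. For $\eta$ sufficiently large or infinite, there is a regular $q\in\mathcal T^d$ that satisfies (9) and is critical for $L|_{\mathcal T^d}$. The Hessian of this restriction at $q$ is positive semidefinite, with kernel spanned by $q'\ne0$.*

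*Proof.* It suffices to find a non-degenerate minimum $q$ on an affine hyperplane transversal to $q'$. Rotation invariance then makes $q$ critical on $\mathcal T^d$, and differentiating along its rotations puts $q'$ in the kernel of the Hessian.

First let $\eta=\infty$, and work in the open set where action $0$ is the unique maximizer at every exit. Introduce

$$y_i=\gamma Q(\mathsf{exit}_i,\cdot,0),\quad U_j=\frac1{\gamma m}\sum_aQ(\mathsf{start}_j,\cdot,a),\quad G_{ji}=Q(\mathsf{hub}_j,\cdot,i)-U_j .$$

Complete these to affine coordinates using the deviations of the start values from their mean over actions, and the residuals of the nonzero exit actions. These extra coordinates enter $L$ only through a separate positive definite quadratic form, so we set them to zero. Up to a positive factor, what remains is

$$\Lambda=2\pi\gamma^2\sum_j\Phi(G_j)+\frac h2\sum_{j,i}|r_{ji}+y_i-U_j-G_{ji}|^2+\frac{\omega(1-\gamma)^2}{\gamma^2}\,\frac h2\sum_i|y_i|^2. \tag{15}$$

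Adding a common function to all $y_i$ and $U_j$ affects only the last term. Hence the mean of the $y_i$ also splits off as a positive definite quadratic form. We restrict to $\sum_iy_i=0$ and to the hyperplane $\sum_i\int y_i(y_i^0)'=0$. The point $X^0=(y^0,U^0,G^0)$ satisfies both constraints. Use the norm

$$\|(y,U,G)\|^2=h\sum_i|y_i|^2+\sum_j|U_j|^2+h\sum_{j,i}|G_{ji}|^2 .$$

Lemma 2 applies throughout the ball of radius $h^{11/4}$ about $X^0$. There, the Hessian of $\Lambda$ in an admissible direction $\dot X=(\dot y,\dot U,\dot G)$ is at least

$$c\,h\sum_{j,i}\dot G_{ji}(\theta_{ji})^2+h\sum_{j,i}|\dot y_i-\dot U_j-\dot G_{ji}|^2-o(1)\|\dot X\|^2 .$$

The two sums control $\mathcal E(\dot y,\dot U)$. By Lemma 1 they control $\dot y$ and $\dot U$, and then also $\dot G$. Thus $\Lambda$ is strongly convex on the constrained ball, with a modulus depending only on $\gamma_0$.

At $X^0$, the gradient of the first term of (15) is $O(h^3)$ by (13) and Cauchy–Schwarz. That of the second term is zero, and that of the third is $O(h^3)$ by the choice of $\omega$. So $\Lambda$ has a non-degenerate minimum at distance $O(h^3)$ from $X^0$, in the interior of the ball.

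At this minimum, $y_i=y_i^0+o(1)$ uniformly in $i$. Consequently the rotation direction is transversal to the hyperplane. Action $0$ leads at each exit by $(1+(1-\gamma)y_i)/\gamma\ge1-o(1)$, so the point is regular. The angular variance of $y_i/\gamma$ is at least $\frac12-o(1)$, which gives the first inequality of (9).

By Lemma 2, the mean greedy reward at hub $j$ tends to $-\frac1{2\pi}\int\rho_j\phi_j'\,dt$. This is minus the mean distance from $c_j$ to the circle in a uniform direction. Every chord through $c_j$ has length at least $\sqrt3$, so that distance is at least $\sqrt3/2$. The best reward tends to $-\frac12$. Since $(\sqrt3-1)/2>\frac13$, the second inequality of (9) follows.

Now fix $m$ and $\gamma$, and let $\eta\to\infty$. Uniformly near $q$ in $\mathcal T^d$, $V$ converges in supremum norm, $\dot V\Delta$ converges in $L^2$, and $\ddot V[\Delta]$ converges weakly to its value for $\eta=\infty$. For the last claim, note that $\ddot V[\Delta]$ is exponentially small away from ties. Near a tie it equals, up to an exponentially small error,

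$$\frac{\eta e^{\eta D}}{(1+e^{\eta D})^2}\,|\Delta_a-\Delta_{\tilde a}|^2,\qquad D=Q_a-Q_{\tilde a},$$

and we may take $D$ as the variable of integration. By (11), the smoothed losses converge in $C^2$ near $q$. The non-degenerate minimum on the hyperplane therefore persists, as do regularity and (9). ∎

From now on, constants may depend on the deterministic MDP, $\eta$, $q$ and $K$. In the next proposition, they do not depend on $n$, $\lambda$, $\sigma$ or the angular kernel.

**Proposition 1.** *There are $\epsilon_0>0$ and $C_1\ge1$ with the following property. Suppose $n\ge2$ and $0<\epsilon\le\epsilon_0$ satisfy*

$$\max\{\tau_0,\tau_n,n\sigma\}\le\epsilon,\qquad\tau_{jn+k}\ge\epsilon^{-2}j^{10}\quad(|j|\ge2,\ |k|\le n/2). \tag{16}$$

*Suppose also that either (i) $\tau_{n+k}\ge C_1\epsilon$ for $1\le k\le n/2$, or (ii) the kernel is Matérn, $\sigma=0$ and $\epsilon=\tau_n$. Then $J_\lambda$ has a trap of order $n$.*

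*Proof.* Define $R_k(g)=\sum_{|j|\ge2}\tau_{jn+k}|\hat g_j|_K^2$. Let $L_0$ be the loss for $\sigma=0$, and let $B$ be its Hessian at $q$. Unmarked norms and orthogonality refer to $E$. Quadratic forms are extended to complex functions as Hermitian forms.

*Step 1: a periodic candidate.* The space $\mathcal H_n=\{p:p(n\,\cdot)\in\mathcal H\}$ embeds compactly in $E$ by (16). On it,

$$F(p):=J_\lambda(p(n\,\cdot))=L_0(p)+\Psi(p)+\tfrac12R_0(p).$$

Here $\Psi$ collects the penalty on the harmonics $|j|\le1$ and the effect of the noise, whose width in the variable $n\theta$ is $n\sigma$. Near $q$, the functions $V$ and $\dot Vg$ have supremum norm and total variation at most $C$ and $C\|g\|$, respectively. Averaging over the noise changes them in $L^1$ by at most $n\sigma$ times these bounds. Hence $\|D\Psi\|\le C\epsilon$ near $q$.

Write $p=q+u+v$, where $u\in\mathcal T^d$, $u\perp q'$, and $v$ has only harmonics $|j|\ge2$. Minimize $F$ subject to $\|u\|,\|v\|\le\delta$, for a small fixed $\delta$. The compact embedding ensures that a minimizer exists. By Lemma 3 and the local Lipschitz continuity of $L_0$, it satisfies

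$$0\ge F(p)-F(q)\ge c\|u\|^2-C\epsilon\|u\|-C\|v\|+\tfrac12\epsilon^{-2}\|v\|^2 .$$

It follows that $\|p-q\|\le C\epsilon$. For small $\epsilon_0$, the bounds on $u$ and $v$ are therefore inactive. The function $Q=p(n\,\cdot)$ is regular, has least period $2\pi/n$, and satisfies (9).

Let $\Sigma=\{\Delta\in\mathcal H:\Delta\perp q'(n\,\cdot)\}$, which contains $Q$. The functional $DJ_\lambda(Q)$ is invariant under rotation by $2\pi/n$, so it annihilates all frequencies not divisible by $n$. By minimality of $p$, it then vanishes on all of $\Sigma$.

*Step 2: decomposition of the Hessian.* Any $\Delta\in\mathcal H$ can be written as

$$\Delta(\theta)=\sum_{-n/2<k\le n/2}e^{\mathrm ik\theta}g_k(n\theta).$$

The same invariance eliminates cross terms, so

$$D^2J_\lambda(Q)[\Delta]=\sum_kA_k(g_k),\qquad A_k(g)=B_k(g)+\sum_j\tau_{jn+k}|\hat g_j|_K^2. \tag{17}$$

The form $B_k$ is (11) evaluated at $p$, with $S$ replaced by $S_k$ in the first term and by $S_0$ in the second, including inside $f$. Here $S_kw=\mathbb E[e^{\mathrm ik\xi}w(\cdot+n\xi)]$. For $\eta=\infty$, each tie of $p$ gives $n$ ties of $Q$ with $n$ times the slope, and these factors cancel. When $\sigma=0$, all $B_k$ coincide.

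The ties of $p$ and their slopes differ from those of $q$ by $O(\|p-q\|)$. Together with the $L^1$ estimate of Step 1, this gives $|B_k(g)-B(g)|\le C\epsilon\|g\|^2$. For finite $\eta$, smoothness gives the same bound.

Split $g=u+v$ into harmonics $|j|\le1$ and $|j|\ge2$. We have $B(g)\ge B(u)-\epsilon\|u\|^2-C\epsilon^{-1}\|v\|^2$ and $R_k(g)\ge\epsilon^{-2}\|v\|^2$. Thus, for small $\epsilon_0$,

$$A_k(g)\ge B(u)+\sum_{|j|\le1}\tau_{jn+k}|\hat u_j|_K^2-C_0\epsilon\|u\|^2+\tfrac12R_k(g). \tag{18}$$

In particular, Lemma 3 gives

$$A_k(g)\ge c\big(\|u\|^2+R_k(g)\big)\quad\text{whenever }u\perp q'. \tag{19}$$

This handles $k=0$ for $\Delta\in\Sigma$.

Both coefficients of $q'$ at frequencies $\pm1$ are nonzero. Hence $B(u)+|\hat u_{\pm1}|_K^2\ge c_1\|u\|^2$ for either sign. Choose $C_1=\max\{1,2C_0/c_1\}$ and $\epsilon_0\le1/C_1$. If $k\ne0$ and $\tau_{n+|k|}\ge C_1\epsilon$, then (18) is at least $C_0\epsilon\|u\|^2+\frac12R_k(g)$. In case (i), this covers every $k\neq0$.

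*Step 3: the remaining $k$ in case (ii).* Suppose $k\ne0$ and $\tau_{n+|k|}<C_1\tau_n$. Set $x=\alpha|k|/n$. Since $\tau_{n+|k|}/\tau_n\ge(1+|k|/n)^\alpha\ge e^{x/2}$, we have $x\le C$. Differentiating $\log\tau_l$ in $l$ gives $|\log(\tau_{jn+k}/\tau_{jn})|\le4x$ for $j\ne0$. Also, $\tau_l$ is convex in $l$, with second derivative at least $c\alpha^2n^{-2}\tau_l$ on $[n/2,3n/2]$. Consequently $R_k$ and $R_0$ are comparable, and

$$|\tau_{jn+k}-\tau_{jn}|\le Cx\tau_{jn}\quad(j\neq0),\qquad\tau_{n+k}+\tau_{n-k}-2\tau_n\ge cx^2\epsilon. \tag{20}$$

Let $z=p'$. Stationarity in the high harmonics gives $\tau_{jn}|\hat p_j|_K\le C|j|^3$ for $|j|\ge2$. By (16),

$$R_0(z)\le C\sum_{|j|\ge2}j^8/\tau_{jn}\le C\epsilon^2 .$$

Thus $z\in\mathcal H_n$, and rotation invariance gives $DF(p)z=0$. Since $z\not\perp q'$, the point $p$ is critical on all of $\mathcal H_n$. Differentiating along its rotations yields $A_0(z,\cdot)=0$.

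Write $g=tz+w$ with $t\in\mathbb C$ and $w\perp q'$, and put $\|w\|_*^2=\sum_{|j|\le1}|\hat w_j|_K^2+R_0(w)$. The form $A_k-A_0$ is diagonal, with entries $\tau_{jn+k}-\tau_{jn}$. Because $z$ is real and $\hat z_0=0$, convexity and (20) give

$$A_k(z)=\sum_{j\ge1}(\tau_{jn+k}+\tau_{jn-k}-2\tau_{jn})|\hat z_j|_K^2\ge cx^2\epsilon,$$

$$|A_k(z,w)|\le Cx\big(\epsilon+R_0(z)^{1/2}\big)\|w\|_*\le Cx\epsilon\|w\|_* .$$

Applying (19) to $w$, we obtain

$$A_k(g)\ge cx^2\epsilon|t|^2-Cx\epsilon|t|\,\|w\|_*+c\|w\|_*^2 ,$$

which is positive definite in $(|t|,\|w\|_*)$ for small $\epsilon_0$.

*Step 4: local minimality.* There are finitely many $k$, so the preceding bounds make (17) coercive on $\Sigma$ in the norm of $\mathcal H$. Hence $Q$ is a strict local minimizer on $\Sigma$. Membership in $\Sigma$ depends only on the $n$th Fourier coefficient, and rotation of $Q$ crosses $\Sigma$ transversally. Every function near $Q$ can therefore be rotated through a small angle into $\Sigma$. Rotations are strongly continuous isometries of $\mathcal H$ and preserve $J_\lambda$. So $Q$ is a local minimizer on $\mathcal H$, strict up to rotation. ∎

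### Appendix B: Proof of Theorem 1

Choose $m$ and $\eta$ as in Lemma 3. Since $Q^*$ is constant in $\theta$, it belongs to $\mathcal H$. If $Q$ is stationary for $J_0$, then $f(Q)\perp T_\pi\mathcal H$ in $L^2(\mu)$. This space is dense because $T_\pi$ is boundedly invertible. Thus $f(Q)=0$ and $Q=Q^*$.

A global minimizer $Q_\lambda$ satisfies $J_\lambda(Q_\lambda)\le\frac\lambda2\|Q^*\|_{\mathcal H}^2$. Hence $\|Q_\lambda\|_{\mathcal H}\le\|Q^*\|_{\mathcal H}$, and $Q_\lambda\to Q^*$ in $L^2(\mu)$ by (6). These facts give weak and then strong convergence in $\mathcal H$, which proves part i.

For part ii, let $n\in[0.9N,0.95N]$ and $\epsilon=\tau_n$. For the indices in (16), we have $|jn+k|\ge0.675|j|N$.

For the Gaussian kernel, the series $I_l(b)=\sum_{i\ge0}(b/2)^{l+2i}/(i!\,(l+i)!)$ gives

$$\frac{\tau_{l+1}}{\tau_l}\ge\frac{2(l+1)}b,\qquad\log\frac1{\kappa_l}\sim l\log l. \tag{21}$$

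Thus $\tau_l=\lambda^{1-l/N+o(1)}$, uniformly for $l/N$ in compact subsets of $(0,\infty)$. In particular, $\lambda^{0.11}\le\epsilon\le\lambda^{0.04}$ for small $\lambda$. Since $\tau_l/l^{10}$ is eventually increasing,

$$\tau_l\ge\lambda^{-0.3}l^{10}\quad\text{for all }l\ge1.35N. \tag{22}$$

These bounds imply (16), and (21) implies case (i) of Proposition 1.

For the Matérn kernel, $\tau_l\ge(|l|/N)^{2\alpha}$, and $0.9^{2\alpha}\le\epsilon\le2\cdot0.95^{2\alpha}$ for small $\lambda$. Hence $\epsilon^2\tau_{jn+k}\ge(0.54|j|)^{2\alpha}$. Fix $\alpha$ so large that this is at least $j^{10}$ for all $|j|\ge2$, and that $2\cdot0.95^{2\alpha}\le\epsilon_0$. Then (16) and case (ii) hold. ∎

### Appendix C: Proof of Theorem 2

Fix $Q\in\mathcal H$ and a greedy policy $\pi$. Let $k_Q(s)=\int Q(s,a)\pi(da\mid s)-V_Q(s)$, so that $0\le k_Q\le\max_aQ-V_Q$. Define

$$Q^\pi=T_\pi^{-1}(r-\gamma Pk_Q),\qquad M(g)=\tfrac12\|T_\pi(Q^\pi-g)\|_\mu^2+\tfrac\lambda2\|g\|_{\mathcal H}^2 .$$

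The functional $M$ is $\lambda$-strongly convex. Its value and gradient at $Q$ are $J_\lambda(Q)$ and $\nabla^\pi J_\lambda(Q)$. Therefore

$$J_\lambda(Q)\le\min M+\frac1{2\lambda}\|\nabla^\pi J_\lambda(Q)\|_{\mathcal H}^2. \tag{23}$$

Moreover, $Q^\pi=r+\gamma Pv$ for some $v$ with $\|v\|_\infty\le C(1+\|k_Q\|_\infty)$.

For any policy $\bar\pi$ with $d\bar\pi/d\nu\le\Gamma$, Assumption 1 gives $\|P^{\bar\pi}g\|_\infty\le\Gamma C_P\|g\|_\mu$. Summing the Neumann series, we get

$$\|T_{\bar\pi}\|,\ \|T_{\bar\pi}^{-1}\|\le1+\frac{\Gamma C_P}{1-\gamma}\quad\text{on }L^2(\mu). \tag{24}$$

*Step 1: points of large cost.* We claim that some $\psi(\lambda)\to0$, independent of $Q$ and $\pi$, satisfies

$$\min M\le\tfrac14\psi(\lambda)+\tfrac14J_\lambda(Q). \tag{25}$$

Under Assumption 2(a), $k_Q$ and all policy densities are uniformly bounded. By Assumption 1, $P$ has a bounded integral kernel with respect to the state marginal of $\mu$, so it is Hilbert–Schmidt. The functions $Q^\pi$ thus form a relatively compact subset of $L^2(\mu)$. By universality, this set has a finite $\delta$-net in $\mathcal H$ for every $\delta>0$. By (24), $\min M\le C\delta^2+C_\delta\lambda$, which proves (25).

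Under Assumption 2(b), we use that the unit ball of $\mathcal H$ is uniformly equicontinuous. Balls of a given radius in $\mathcal A$ have $\nu$-measure bounded below. Restricting the integral in (1) to a small ball around a maximizer gives $\|k_Q\|_\infty\le\delta\|Q\|_{\mathcal H}+C_\delta$ for every $\delta>0$. Hence $\|Q^\pi\|_{\mathcal H}^2\le D^2+\frac14\|Q\|_{\mathcal H}^2$ for a constant $D$. Taking $g=Q^\pi$ proves (25) with $\psi(\lambda)=2\lambda D^2$.

Combining (23) and (25) yields

$$J_\lambda(Q)>\psi(\lambda)\quad\Longrightarrow\quad\|\nabla^\pi J_\lambda(Q)\|_{\mathcal H}^2\ge\lambda J_\lambda(Q). \tag{26}$$

So every stationary point has cost at most $\psi(\lambda)$. In case (b), any point with such a cost has norm at most $2D$.

*Step 2: convergence of stationary points.* In case (a), the difference $V_{\tilde Q}(s)-V_Q(s)$ lies between the extreme values of $(\tilde Q-Q)(s,\cdot)$. Hence $f(\tilde Q)-f(Q)=-T_{\bar\pi}(\tilde Q-Q)$ for some policy $\bar\pi$. Taking $\tilde Q=Q^*$ and using (24) gives $\|Q-Q^*\|_\mu^2\le C\psi(\lambda)$ at every stationary point.

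In case (b), all stationary points lie in one set that is compact in the supremum norm. Any limit as $\lambda\to0$ has a continuous residual that vanishes $\mu$-almost everywhere, and hence equals $Q^*$. This proves the first assertion.

*Step 3: points of small cost.* Let $\eta<\infty$, $J_\lambda(Q)\le\psi(\lambda)$ and $\tilde Q=Q+\Delta$. In case (b), assume also that $\|\tilde Q\|_{\mathcal H}\le6D$. The greedy densities along the segment from $Q$ to $\tilde Q$ are then bounded by a constant $\Gamma$ independent of $\lambda$. With $\bar\pi$ their average, $f(\tilde Q)-f(Q)=-T_{\bar\pi}\Delta$. By (24),

$$\|\Delta\|_\mu\le C\|f(\tilde Q)-f(Q)\|_\mu .$$

The second derivative of the softmax is $\eta$ times a variance. Thus the remainder $W=f(\tilde Q)-f(Q)+T_\pi\Delta$ satisfies $\|W\|_\infty\le\frac12\eta\Gamma C_P\|\Delta\|_\mu^2$. Expanding the square in (2),

$$J_\lambda(\tilde Q)-J_\lambda(Q)-\langle\nabla J_\lambda(Q),\Delta\rangle_{\mathcal H}=\tfrac12\|f(\tilde Q)-f(Q)\|_\mu^2+\langle f(Q),W\rangle_\mu+\tfrac\lambda2\|\Delta\|_{\mathcal H}^2 .$$

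The middle term has absolute value at most $C\sqrt{\psi(\lambda)}\,\|f(\tilde Q)-f(Q)\|_\mu^2$. For all small $\lambda$, therefore,

$$J_\lambda(\tilde Q)\ge J_\lambda(Q)+\langle\nabla J_\lambda(Q),\Delta\rangle_{\mathcal H}+\tfrac\lambda2\|\Delta\|_{\mathcal H}^2. \tag{27}$$

A global minimizer $Q_\lambda$ exists, because $J_\lambda$ is coercive and $\mathcal H$ embeds compactly in the continuous functions. It is stationary, so its cost is at most $\psi(\lambda)$. Taking $\tilde Q=Q_\lambda$ in (27) proves the right inequality of (10) at points of small cost, and (26) proves it elsewhere.

Taking $Q=Q_\lambda$ in (27) proves the left inequality, except in case (b) when $\|\tilde Q\|_{\mathcal H}>6D$. There it follows from

$$J_\lambda(\tilde Q)-J_\lambda(Q_\lambda)\ge\tfrac\lambda2\big(\|\tilde Q\|_{\mathcal H}^2-4D^2\big)\ge\tfrac\lambda4\big(\|\tilde Q\|_{\mathcal H}+2D\big)^2 .$$

Uniqueness of the stationary point follows from (10). ∎

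### Appendix D: Proof of Theorem 3

For part i, let $n$ be the largest integer with $\tau_n\le\epsilon_0$, and set $\epsilon=\max\{\tau_n,\epsilon_0/C_1\}$. By (21), $n/N\to1$. For small $\lambda$ and every $k\ge1$, we also have

$$\tau_{n+k}\ge\max\{\epsilon_0,C_1\tau_n\}=C_1\epsilon .$$

If $\sigma N\le\epsilon_0/(2C_1)$, then $n\sigma\le\epsilon$. The other conditions in (16) follow from $\tau_0\to0$ and (22), because $\epsilon$ is bounded below. Case (i) of Proposition 1 supplies a trap.

For part ii, let $Q$ be stationary, and take $Q^\pi$ and $M$ from Appendix C. In the exit problem, $Q^\pi=r+\gamma Sv$, where $r$ is constant in $\theta$ and $v$ is bounded independently of $Q$ and $\sigma$. The operator $S$ multiplies frequency $l$ by $\sin(l\sigma)/(l\sigma)$. Let $g$ be the truncation of $Q^\pi$ to the frequencies $|l|\le N/2$. Parseval's identity and (21) give, for small $\lambda$,

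$$\|Q^\pi-g\|_\mu\le\frac C{\sigma N},\qquad\lambda\|g\|_{\mathcal H}^2\le C\max_{|l|\le N/2}\tau_l\le\lambda^{0.4}\le\frac C{(\sigma N)^2}.$$

Since $T_\pi$ is bounded uniformly in $\pi$ and $\sigma$, inequality (23) yields $L(Q)\le M(g)\le C/(\sigma N)^2$. The claim follows from (6). ∎
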